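\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}

\title{A Short Proof of Asymptotic Normality for\\ Network-Dependent Matched Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests after matching are usually calibrated by a normal approximation. When the units belong to a network, however, different matched sets may be dependent, and the classical central limit theorem does not apply. Dong and Lee proved that a weighted sum of Mann--Whitney statistics remains asymptotically normal in this setting by checking the hypotheses of a general limit theorem for dependent arrays. We give a short, direct proof of their theorem. We compare the set-specific statistics with a normal vector that has the same covariance matrix. When a power of each sum is expanded, almost all terms agree exactly, and one count disposes of the rest. The only limit theorem used is the method of moments. The proof needs no Taylor expansion, differential equation, cumulant, or enumeration of pairings.
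\end{abstract}

\section{Introduction}

\subsection{Normal approximation for matched sets in a network}

A matched observational study compares treated and control units within small sets and then adds up the comparisons. If the units are connected by network ties, treatment assignments in nearby sets may be correlated. \citet{dong} developed a matching design and a randomization test for such data. Their main theorem (Theorem~1 of their paper) states that the standardized test statistic converges to the standard normal distribution as the number of matched sets grows. They combine this result with the classical Fr\'echet--Hoeffding covariance bound to obtain a conservative test.

\subsection{Challenges of proving normality under network dependence}

The proof of \citet{dong} verifies four hypotheses of a theorem of \citet{cjmt}, and that theorem supplies the normal limit. Any proof that stands on its own has two tasks. It must show that interactions among three or more matched sets are negligible. It must also show that the pairwise interactions, which are not negligible, produce a normal distribution. The first task is a matter of counting. The second is where the standard proofs bring in a differential equation, cumulants, or a sum over pairings.

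\subsection{Our contribution}

We remove the second task. A normal vector with the covariance matrix of the set-specific statistics has the same pairwise interactions, and it inherits their independence across distant sets. Its sum is exactly normal. Subtracting its mixed moments therefore cancels the pairwise contributions term by term, so they never have to be evaluated. The resulting proof takes less than a page, gives the theorem at full strength, and uses no lemma of \citet{dong}.

Section~\ref{sec:background} discusses earlier proofs and states the conditions. Section~\ref{sec:comparison} presents the comparison, Section~\ref{sec:inference} applies it to the test statistic, and Section~\ref{sec:discussion} discusses its limitations. The complete proof is in Supplementary Material~\ref{apdx:proof}.

\section{Background and problem set-up}\label{sec:background}

\subsection{Literature review}\label{ssec:literature}

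The theorem belongs to the theory of sums with a dependency graph. It can be deduced from the limit theorems of \citet{pl}, \citet{janson}, or \citet{br}, and from later quantitative results \citep{cs,jl,janisch}. Such a deduction leaves the work inside the cited result. The short complete proofs that we know fall into three groups.

The first group uses a differential equation. Stein's method \citep{stein} bounds the solution of Stein's equation and then makes Taylor expansions in which the neighbors of a summand are deleted; see \citet[Section~3.2]{ross} and, for a compact recent version, \citet[Lemma~A.1]{wu}. The variant of \citet{tikhomirov} uses similar expansions to obtain an approximate differential equation for the characteristic function. The second group uses joint cumulants, which vanish on disconnected sets of indices \citep{janson}. The third group computes the limit of each moment directly, as \citet[Section~5]{fk} do under a related weak-dependence condition.

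Our proof is closest to the third group, and its ingredients have precedents. Splitting a tuple of indices into connected clusters and counting tuples by their clusters are standard steps \citep{janson,fk}. Comparison with normal summands goes back to \citet{lindeberg}. For independent summands, \citet[Section~2.2]{tao} explains how such a comparison avoids the enumerative part of the moment method. What we add is to make the comparison for each mixed moment under local dependence, where the normal vector has the same dependency graph as the original one. We do not know of an earlier proof written in this way, although the observation is elementary and may have been made before.

\subsection{Notation and the test statistic}

We follow the notation of \citet{dong}. Let $d_{ij}$ be the distance between units $i$ and $j$ in a fixed network. A matched design partitions the units into $S$ sets. Set $s$ has $n_s$ units, with binary treatments $\bZ_s=(Z_{s1},\ldots,Z_{sn_s})$ and outcomes $Y_{s1},\ldots,Y_{sn_s}$.

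We work under the sharp null hypothesis of no causal effect, so the outcomes are fixed numbers that do not change with the assignment. Probabilities refer to the randomization distribution of $\bZ=(\bZ_1,\ldots,\bZ_S)$ given the design. The test statistic is
\[
T=\sum_{s=1}^S w_sU_s,\qquad w_s=\frac1{n_s+1},\qquad
U_s=\sum_{i,j=1}^{n_s}Z_{si}(1-Z_{sj})\mathbf 1\{Y_{si}>Y_{sj}\}.
\]
Write $\mu_T=\E[T]$ and $\sigma_T^2=\V[T]$. The network, design, outcomes, and distribution of $\bZ$ may all change with $S$. Throughout, $N$ is a standard normal variable.

For the distance threshold $\kappa>0$ of the design, let
\[
\mathcal I_\kappa(s)=\Bigl\{l:\min_{i\in s,\,j\in l}d_{ij}\le\kappa\Bigr\}.
\]
We call matched sets $s$ and $l$ \emph{neighbors} if $l\in\mathcal I_\kappa(s)$. This relation is symmetric, and every set is its own neighbor. Two collections $A,A'\subseteq\{1,\ldots,S\}$ are \emph{separated} if no member of $A$ is a neighbor of a member of $A'$.

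\subsection{Assumptions}

The first condition limits the range of dependence.

\begin{condition}[Local dependence across matched sets]\label{cond:local}
If $A$ and $A'$ are separated, then $(\bZ_s)_{s\in A}$ and $(\bZ_s)_{s\in A'}$ are independent.
\end{condition}

\noindent Condition~1 of \citet{dong} requires independent assignments for any two groups of units at distance greater than $d_0$, and their design has $\kappa\ge d_0$. Our condition follows by taking the groups to be unions of matched sets. As in their proof, the independence refers to the distribution under which $T$ is evaluated. This reading is necessary: Supplementary Material~\ref{apdx:conditioning} shows that the conclusion can fail if independence is assumed only before conditioning on the number treated in each set.

The other three conditions are their Conditions~4--6. The constants do not depend on $S$.

\begin{condition}[Bounded set sizes]\label{cond:size}
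For some $n_{\max}<\infty$, every matched set has $n_s\le n_{\max}$.
\end{condition}

\begin{condition}[Bounded number of neighbors]\label{cond:degree}
For some $\bar\Delta<\infty$, every matched set has $|\mathcal I_\kappa(s)|\le\bar\Delta$.
\end{condition}

\begin{condition}[Variance growth]\label{cond:variance}
For some $c>0$, $\liminf_{S\to\infty}\sigma_T^2/S\ge c$.
\end{condition}

\noindent \citet{dong} also assume separation within sets, common treatment propensities, three identification assumptions, and the absence of ties. They use these to find the distribution of each $U_s$. Our proof does not need them.

\section{Moment comparison with a normal vector}\label{sec:comparison}

\subsection{Comparison bound}

The following lemma holds for each fixed $S$ and carries the whole argument.

\begin{lemma}[Moment comparison]\label{lem:comparison}
Suppose Condition~\ref{cond:degree} holds. Let $W_1,\ldots,W_S$ have mean zero and satisfy $|W_s|\le B$. Suppose that $(W_s)_{s\in A}$ and $(W_s)_{s\in A'}$ are independent whenever $A$ and $A'$ are separated, and let $\sigma^2=\V[\sum_sW_s]$. Then, for every integer $k\ge1$,
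\[
\Bigl|\E\Bigl[\Bigl(\sum_{s=1}^SW_s\Bigr)^k\Bigr]-\sigma^k\,\E[N^k]\Bigr|
\le\bigl(1+\E|N|^k\bigr)(kB\bar\Delta)^k\,S^{(k-1)/2}.
\]
\end{lemma}

\noindent When $\sigma^2$ grows linearly in $S$, this bound is smaller than $\sigma^k$ by a factor of order $S^{-1/2}$. The proof, in Supplementary Material~\ref{apdx:lemma}, compares $\E[W_{s_1}\cdots W_{s_k}]$ with $\E[G_{s_1}\cdots G_{s_k}]$, where $\bG=(G_s)$ is a centered normal vector with the covariance matrix of $\bW=(W_s)$.

\subsection{Illustrative example}

Take $k=4$ and arrange the matched sets on a line, so that $s$ and $l$ are neighbors when $|s-l|\le1$. A tuple of four indices splits into clusters of linked neighbors, and both mixed moments factor over these clusters. Table~\ref{tab:toy} shows the three possibilities. The moments can differ only when all four indices form one cluster. There are $O(S)$ such tuples, which is negligible when $\sigma^4$ is of order $S^2$.

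\begin{table}[ht]
\centering
\caption{Mixed moments of order four for matched sets on a line.}\label{tab:toy}
\begin{tabular}{llll}
\toprule
Tuple & Cluster pattern & Moment of $\bW$ & Moment of $\bG$\\
\midrule
$(1,2,3,7)$ & Contains a singleton & $0$ & $0$\\
$(1,2,7,8)$ & Two pairs & $\E[W_1W_2]\,\E[W_7W_8]$ & $\E[W_1W_2]\,\E[W_7W_8]$\\
$(1,2,3,4)$ & One cluster & $\E[W_1W_2W_3W_4]$ & $\E[G_1G_2G_3G_4]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Asymptotic normality with network-dependent matched sets}\label{sec:inference}

\subsection{Limiting distribution of the test statistic}

Applying Lemma~\ref{lem:comparison} to the centered, weighted statistics gives the result.

\begin{theorem}[Asymptotic normality; Dong and Lee, 2026]\label{thm:clt}
Under the sharp null hypothesis and Conditions~\ref{cond:local}--\ref{cond:variance},
\[
\frac{T-\mu_T}{\sigma_T}\xrightarrow{d}\mathcal N(0,1)\qquad\text{as }S\to\infty.
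\]
\end{theorem}

\noindent The proof is in Supplementary Material~\ref{apdx:theorem}. It also shows that each moment of the standardized statistic is within $O(S^{-1/2})$ of the corresponding normal moment. The ratio $\sigma_T^2/S$ need not converge, and the covariances may have either sign.

\subsection{Comparison with existing proofs}

The direct moment proof has three cases: some cluster is a singleton, all clusters are pairs, or neither holds. The second case is the longest \citep[Section~5, Case~3]{fk}. There one drops the constraint that different pairs be separated, bounds the resulting error, factors the sum, counts the pairings, and recognizes the count as a normal moment. In our proof, every term in this case is zero.

The cumulant proof uses a count like ours. It first needs joint cumulants, their multilinearity, their vanishing on independent groups, and the formulas relating them to moments. We replace this theory by the fact that uncorrelated blocks of a normal vector are independent.

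The proofs by the methods of Stein and Tikhomirov approximate a function of the sum, control the remainders created by deleting neighborhoods, and solve a differential equation. Our proof makes no intermediate approximation. It consists of one exact identity and a bound on its nonzero terms.

\section{Discussion}\label{sec:discussion}

The proof gives a plain reason for the normal limit. To leading order, the moments of the centered statistic depend only on the covariances of the summands, and those covariances are shared by a vector whose sum is exactly normal. The form of the Mann--Whitney statistic plays no role, so any uniformly bounded functions of the $\bZ_s$ may be used instead.

The approach has limitations. It does not give the Berry--Esseen bounds available from the longer arguments cited in Section~\ref{ssec:literature}. Lemma~\ref{lem:comparison} still yields normality when $n_{\max}$, $\bar\Delta$, and $S/\sigma_T^2$ grow more slowly than every positive power of $S$, but those arguments permit faster growth. Finally, Condition~\ref{cond:local} is an assumption about the assignments given the design, and it must be justified in each application.

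\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\textbf{Supplementary Materials}}
\end{center}

\section{Proofs}\label{apdx:proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{apdx:lemma}

Let $\bG=(G_1,\ldots,G_S)$ be a centered normal vector, possibly degenerate, with the covariance matrix of $\bW$. Subvectors of $\bG$ indexed by separated collections are uncorrelated and hence independent. Since $\sum_sG_s$ has the distribution of $\sigma N$,
\begin{equation}\label{eq:expand}
\E\Bigl[\Bigl(\sum_sW_s\Bigr)^k\Bigr]-\sigma^k\,\E[N^k]
=\sum_{s_1,\ldots,s_k=1}^S\Bigl(\E[W_{s_1}\cdots W_{s_k}]-\E[G_{s_1}\cdots G_{s_k}]\Bigr).
\end{equation}

\paragraph{Step 1: Cancellation.}
Given $(s_1,\ldots,s_k)$, join two positions $a,b\in\{1,\ldots,k\}$ when $s_a$ and $s_b$ are neighbors, and call the connected components \emph{clusters}. The indices in one cluster are separated from those in all the others, so both expectations in the summand factor over the clusters. If some cluster has size one, both expectations are zero. If every cluster has size two, both are the same product of covariances. Thus, in a nonzero term, every cluster has size at least two and some cluster has size at least three. Such a tuple has at most $(k-1)/2$ clusters.

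\paragraph{Step 2: Counting.}
Choose a rooted spanning tree in each cluster of such a tuple. The resulting forest is determined by the parent of each position, with roots as their own parents, so there are at most $k^k$ possible forests. Given the forest, the index at each root has $S$ possible values, and every other index has at most $\bar\Delta$ once the index at its parent is chosen. Hence \eqref{eq:expand} has at most $k^k\bar\Delta^kS^{(k-1)/2}$ nonzero terms. Each has absolute value at most $B^k+B^k\E|N|^k$, by H\"older's inequality and $\V[G_s]\le B^2$. Multiplying the two bounds proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:clt}}\label{apdx:theorem}

We use the method of moments: if random variables $X_S$ have moments of all orders and $\E[X_S^k]\to\E[N^k]$ for every integer $k\ge1$, then $X_S\xrightarrow{d}\mathcal N(0,1)$ \citep[Theorem~30.2 and Example~30.1]{billingsley}.

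Let $W_s=w_s(U_s-\E[U_s])$, so that $\sum_sW_s=T-\mu_T$. Since $0\le w_sU_s\le n_s$, Condition~\ref{cond:size} gives $|W_s|\le n_{\max}$. Under the null hypothesis, $W_s$ is a function of $\bZ_s$, so Condition~\ref{cond:local} gives the independence required in Lemma~\ref{lem:comparison}. By Condition~\ref{cond:variance}, $\sigma_T^2\ge cS/2$ for all large $S$. Dividing the bound of the lemma by $\sigma_T^k$ yields, for each fixed $k$,
\[
\E\Bigl[\Bigl(\frac{T-\mu_T}{\sigma_T}\Bigr)^k\Bigr]=\E[N^k]+O(S^{-1/2}).
\]
The method of moments completes the proof. \hfill$\square$

\section{Details about the local dependence condition}\label{apdx:conditioning}

This section is not part of the proof. It shows why local dependence, both here and in \citet{dong}, must refer to the assignments given the design.

For $S\ge3$, take matched pairs $\{a_s,b_s\}$ with indices modulo $S$. Let the only network ties join $b_s$ to $a_{s+1}$, and set $d_0=\kappa=1$. Take constant covariates and fixed outcomes $Y_{a_s}=1$ and $Y_{b_s}=0$. With independent $\mathrm{Bernoulli}(1/2)$ variables $\xi_1,\ldots,\xi_S$, define
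\[
Z_{a_s}=\xi_s,\qquad Z_{b_s}=1-\xi_{s+1}.
\]
Each component of the network depends on its own $\xi_s$. Groups of units at distance greater than one therefore have independent assignments. The two units of each pair lie in different components, and every unit has treatment propensity $1/2$.

Now condition on each pair containing exactly one treated unit. This forces $\xi_1=\cdots=\xi_S$, and the common value is still $\mathrm{Bernoulli}(1/2)$. Then $T=S\xi_1/3$ and $\sigma_T^2=S^2/36$. Conditions~\ref{cond:size}--\ref{cond:variance} hold with $n_{\max}=2$ and $\bar\Delta=3$, but $(T-\mu_T)/\sigma_T$ takes only the values $\pm1$. Local dependence before conditioning is therefore not sufficient for a normal limit.

\end{document}
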